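# Rigidity of extreme-value copulas with one latent factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-factor copulas are tractable because their coordinates are independent given a real latent variable. Extreme-value copulas are the natural models for maxima. We study the copulas that belong to both classes, assuming only that the conditional distributions are piecewise monotone in the factor, with a bounded number of pieces. We prove that the stable tail dependence function obeys a form of Spearman's tetrad equations, even when it is not differentiable. In dimension at least four, a $C^3$ such function with negative mixed second derivatives is therefore determined by one univariate generator per variable. We determine which Marshall–Olkin copulas have such a factor, which answers a question of Mazo, Girard and Forbes in this setting. Nondegenerate Hüsler–Reiss copulas of dimension at least four never have one. Finally, we classify the models that extend to infinitely many variables, with stochastically increasing links and nonvanishing dependence. Apart from at most one variable, they are asymmetric logistic or driven by a single common shock.

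**Keywords:** extreme-value copula, factor model, conditional independence, tetrad, Marshall–Olkin copula.

## 1 Introduction

A model for many dependent maxima should ideally have two properties. It should be max-stable, so that extrapolation is justified. It should also have a simple latent structure, so that simulation and likelihood calculations remain feasible. The simplest such structure is that of one-factor copulas [10], whose coordinates are independent given one real variable. Several lines of work bear on whether the two properties are compatible.

Logistic models have both. Their coordinates are independent given a positive stable variable [24], and this fact underlies hierarchical models for extremes [3, 20]. These works provide constructions, but do not say whether others exist.

Extreme-value limits of one-factor copulas form a much richer class [12, 17]. Conditional independence may, however, be lost in the limit. Mazo, Girard and Forbes [17, Section 5] asked whether it survives for the limits they obtained, called EV-FDG copulas.

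Exchangeable max-stable sequences are conditionally independent by de Finetti's theorem, and Mai [14] described all of them. Their latent object is a whole stochastic process. Conditioning on observed coordinates, rather than latent ones, was studied by Papastathopoulos and Strokorb [19]. They showed that it yields no independence beyond the unconditional one when the density is positive and continuous.

Outside extreme-value theory, Spearman's tetrad equations [22] constrain the covariances of a linear one-factor model. Nonlinear versions have been obtained under bridge-function and completeness assumptions [25], and Hessian rank constraints have been proposed in causal discovery [13]. For general monotone models, the classical results are the inequalities of Holland and Rosenbaum [6] and the characterization of infinite sequences by Junker and Ellis [8].

Here we show that max-stability forces exact tetrad equations in a nonparametric one-factor model. The links need only be piecewise monotone, and no density, completeness or identifiability condition is used. This gives necessary and sufficient conditions for Marshall–Olkin copulas and for a class containing the margins of exchangeable max-stable sequences in dimension at least four. It also leads to a converse of the logistic construction. With stochastically increasing links and infinitely many variables whose dependence does not vanish, that construction and its common-shock limit are the only possibilities, up to one variable.

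Section 2 contains the tetrad law and Section 3 the classification results. Open questions are discussed in Section 4. All proofs are gathered in the Appendix.

## 2 A tetrad law for extreme-value one-factor copulas

The two classes of copulas are recalled in Sections 2.1 and 2.2. The constraints on their intersection are stated in Section 2.3.

### 2.1 One-factor copulas

Let $U_0,U_1,\dots,U_d$ be standard uniform variables, the last $d$ being independent given $U_0$. Write $C_{i|0}(\cdot|v)$ for the distribution function of $U_i$ given $U_0=v$, and call this kernel the $i$-th *link*. The copula of $(U_1,\dots,U_d)$ is

$$C(u_1,\dots,u_d)=\int_0^1\prod_{i=1}^d C_{i|0}(u_i|v)\,dv. \tag{1}$$

Every random vector can be realized as a measurable function of one uniform variable. Hence every copula has the form (1) unless the links are restricted (compare [23]). We use a weak restriction.

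**Definition 1.** A link is *piecewise monotone* (PM) if there is an integer $N$ with the following property. For every $u$, the interval $(0,1)$ can be partitioned into at most $N$ intervals on each of which $v\mapsto C_{i|0}(u|v)$ is monotone. The link is *stochastically increasing* (SI) if this map is nonincreasing for every $u$. A copula is *PM one-factor*, respectively *SI one-factor*, if it has a representation (1) whose links are all PM, respectively SI.

The partition may depend on $u$ in any way, and the links may be singular or discontinuous. All SI links are PM, as are Student links and the four parametric families of Durante links in [17]. Both classes of copulas are closed under taking margins.

### 2.2 Extreme-value copulas

A copula $C$ is an extreme-value copula if

$$C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(x)},\qquad x\in[0,\infty)^d,$$

with $\ell$ homogeneous of degree one. The *stable tail dependence function* $\ell$ is convex and satisfies $\max_i x_i\le\ell(x)\le\sum_i x_i$; see [5]. We write $\partial\ell(x)$ for its subdifferential. The extremal dependence coefficient of the pair $(i,j)$ is $2-\ell(e_i+e_j)$, where the $e_i$ are the coordinate vectors.

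**Example 1** (Logistic and common-shock copulas [16, 24])**.** For $1<r<\infty$, let $Z$ be positive stable with $Ee^{-sZ}=\exp(-s^{1/r})$, and put $K_r(x,z)=\exp(-x^rz)$. For $r=\infty$, let $Z$ be standard exponential, and put $K_\infty(x,z)=\mathbf 1\{x\le z\}$. Given $\lambda_i\in[0,1]$, let the $U_i$ be independent given $Z$, with

$$P(U_i\le e^{-x}\mid Z)=e^{-(1-\lambda_i)x}K_r(\lambda_ix,Z). \tag{2}$$

After a monotone transformation of $Z$, this defines an SI one-factor copula. It is also an extreme-value copula, with

$$\ell(x)=\sum_i(1-\lambda_i)x_i+\|(\lambda_ix_i)_i\|_r. \tag{3}$$

### 2.3 The tetrad law

**Theorem 1.** *Let $C$ be an extreme-value copula that is PM one-factor. For all $i\ne j$, the set*

$$\mathcal S_{ij}=\{(x_i,p_i,x_j,p_j):\ x\in(0,\infty)^d,\ p\in\partial\ell(x)\}$$

*has Lebesgue measure zero in $\mathbb R^4$. In particular, on any open subset of $(0,\infty)^d$ where $\ell$ is $C^2$,*

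$$\partial_{ik}\ell\;\partial_{jl}\ell=\partial_{il}\ell\;\partial_{jk}\ell\qquad\text{for all distinct } i,j,k,l. \tag{4}$$

Equations (4) are Spearman's equations, with the Hessian of $\ell$ in place of the covariance matrix. The first assertion says more, because it also constrains the kinks of $\ell$, which correspond to singular components of $C$.

The constraint comes from the lower tail. Max-stability prescribes $C(e^{-nx})$ exactly for all $n$. For large $n$, a single value of the factor governs the integral (1). Once $x_i$ and $x_j$ are fixed, the slopes $p_i$ and $p_j$ thus depend on one parameter. The difficulty is to show that they cannot trace a space-filling curve, although the links have no smoothness.

In the smooth case, the tetrad equations can be integrated.

**Theorem 2.** *Let $d\ge4$ and let $C$ be an extreme-value copula that is PM one-factor. Suppose that on $(0,\infty)^d$ the function $\ell$ is $C^3$ and $\partial_{ij}\ell<0$ for all $i\neq j$. Then there are convex functions $M_i:(0,\infty)\to(-\infty,\infty]$ such that*

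$$\ell(x)=\min_{w>0}\ w\sum_{i=1}^dM_i(x_i/w),\qquad x\in(0,\infty)^d. \tag{5}$$

A general $\ell$ is described by a function of $d-1$ variables. Under the assumptions of Theorem 2, $d$ functions of one variable suffice. Expression (5) has the form of an Orlicz norm with one generator per coordinate.

## 3 Classification results

Sections 3.1 to 3.3 treat three classes of copulas in fixed dimension. Section 3.4 treats models defined in every dimension, with no assumption on the form of $\ell$.

### 3.1 Marshall–Olkin and EV-FDG copulas

For nonempty $A\subset\{1,\dots,d\}$, let $E_A$ be independent exponential variables with rates $\gamma_A\ge0$, where $E_A=\infty$ if $\gamma_A=0$. Assume that $\gamma^{(i)}=\sum_{A\ni i}\gamma_A>0$ for each $i$, and put $Y_i=\min_{A\ni i}E_A$. The Marshall–Olkin copula [16] is the survival copula of $(Y_1,\dots,Y_d)$. It satisfies

$$\ell(x)=\sum_A\gamma_A\max_{i\in A}\,(x_i/\gamma^{(i)}).$$

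Call $A$ a *common shock* if $|A|\ge2$ and $\gamma_A>0$.

**Theorem 3.** *A Marshall–Olkin copula is PM one-factor if and only if $|A\setminus B|\le1$ for all common shocks $A$ and $B$.*

The EV-FDG copula with parameters $\lambda_i\in[0,1]$ is defined in [17, Theorem 2]. That formula can be rewritten as

$$\ell(x)=\sum_i(1-\lambda_i)x_i+E\max_i x_iB_i,$$

where the $B_i$ are independent Bernoulli variables with means $\lambda_i$. It is therefore a Marshall–Olkin copula.

**Corollary 1.** *An EV-FDG copula is PM one-factor if and only if at most three of the $\lambda_i$ are positive, or at most one of them lies in $(0,1)$.*

**Remark 1.** When $d\geq4$ and all parameters lie in $(0,1)$, the question of [17] thus has a negative answer for a real factor with PM links. Conditional independence does hold given a whole Poisson process, as in the Lévy-frailty construction [15]. One lets each arrival of a unit-rate process hit the $i$-th variable with probability $\lambda_i$, and adds individual shocks of rates $1-\lambda_i$.

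### 3.2 Hüsler–Reiss copulas

The Hüsler–Reiss copula [7] is given by $\ell(x)=E\max_i x_i\exp(\xi_i-\operatorname{Var}\xi_i/2)$, where $\xi$ is a centered Gaussian vector. It is *nondegenerate* if $(\xi_i-\xi_1)_{i\ge2}$ has a nonsingular covariance matrix.

**Proposition 1.** *A nondegenerate Hüsler–Reiss copula of dimension $d\ge4$ is never PM one-factor.*

This holds even if $\xi$ itself follows a one-factor model.

### 3.3 Attractors of factor copulas and exchangeable models

Consider the functions

$$\ell(x)=\sum_i(1-\lambda_i)x_i+E\max_i\lambda_ix_iW_i,\qquad\lambda_i\in(0,1]. \tag{6}$$

Here the $W_i$ are nonnegative, have mean one, and are independent given some random element $\xi$, with $E[W_i|\xi]>0$ almost surely.

The attractors of one-factor copulas derived in [12, 17] have this form with independent $W_i$, once independent coordinates are removed. By [14, Theorem 2.2], the margins of every exchangeable max-stable sequence other than the independent one also have this form. In that case the $\lambda_i$ are equal and the $W_i$ are identically distributed given $\xi$.

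**Theorem 4.** *Let $d\ge4$ and let $\ell$ be given by (6). Suppose that the indices can be split into groups of size at least two, within which the $W_i$ have the same conditional distribution. Then the copula is PM one-factor if and only if (3) holds for some $r\in(1,\infty]$.*

Corollary 1, with equal parameters in $(0,1)$, shows that the statement fails for $d=3$.

### 3.4 Models defined in every dimension

Factor models are meant for large $d$, so it is natural to consider infinite sequences. No exchangeability is assumed in the next result.

**Theorem 5.** *Let $U_1,U_2,\dots$ be standard uniform variables. Suppose that, for every $d$, the copula of $(U_1,\dots,U_d)$ is an extreme-value copula and is SI one-factor. Suppose also that the pairwise extremal dependence coefficients are bounded away from zero on some infinite set of indices.*

*Then there exist $r\in(1,\infty]$, an index $i_0$, numbers $\lambda_i\in[0,1]$ and a bivariate stable tail dependence function $\ell_*$ such that, for all finitely supported $x\geq0$,*

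$$\ell(x)=\sum_{i\ne i_0}(1-\lambda_i)x_i+\ell_*\big(x_{i_0},\,\|(\lambda_ix_i)_{i\ne i_0}\|_r\big). \tag{7}$$

*In particular, the variables $(U_i)_{i\ne i_0}$ follow the model of Example 1.*

**Remark 2.** The exceptional index cannot be removed. Bivariate extreme-value copulas are SI [4]. Hence, when $r=\infty$, any of them can link $U_{i_0}$ to $U_0=e^{-Z}$, and every $\ell_*$ occurs in (7).

## 4 Discussion

Taking the extreme-value limit of a one-factor copula preserves its parsimony, but rarely its factor. In the class of Theorem 4, a real factor with PM links exists only for the copulas of Example 1. Theorem 5 shows that, for infinite sequences with SI links and nonvanishing dependence, no other one-factor construction can do better, except in one coordinate.

Three questions are left open. First, we have not shown that (5) is sufficient for a one-factor representation, so the classification in fixed dimension is complete only within the classes of Section 3. Second, we do not know what Theorem 4 becomes when the $W_i$ all have different distributions. Third, one may expect $k$ factors to bound by $k$ the rank of the off-diagonal blocks of the Hessian of $\ell$. This would require a suitable substitute for piecewise monotonicity.

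## A Appendix

We use the following facts from Moreau [18]. Let $\varphi$ be a proper, lower semicontinuous, convex function on a Euclidean space. The minimum

$$G(z)=\min_x\{\varphi(x)+|z-x|^2/2\}$$

is attained at a unique point $x(z)$, characterized by $z-x(z)\in\partial\varphi(x(z))$. The *envelope* $G$ is differentiable, with $\nabla G(z)=z-x(z)$. Both $x(\cdot)$ and $\nabla G$ are 1-Lipschitz.

The next lemma is the main step toward Theorem 1. It is in the spirit of Krylov's differentiability theorem for functions that are convex in space and monotone in time [11], but the proof does not use that theorem.

**Lemma 1.** *Let $\mathcal C$ be a family of pairs $(G,H)$ of differentiable functions on $\mathbb R$ with 1-Lipschitz derivatives. Suppose that any two pairs are comparable: either $G\le\tilde G$ and $H\le\tilde H$ everywhere, or the reverse inequalities hold. Then*

$$\{(s,G'(s),t,H'(t)):\ s,t\in\mathbb R,\ (G,H)\in\mathcal C\}$$

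*has Lebesgue measure zero in $\mathbb R^4$.*

**Proof of Lemma 1** If $D\ge0$ has a 2-Lipschitz derivative, then $0\le D(s)+bD'(s)+b^2$ for all real $b$. Hence

$$|D'|\le2\sqrt D, \tag{8}$$

and $\sqrt D$ is 1-Lipschitz.

*Parametrization.* By comparability, $\tau=\int(G+H)e^{-|s|}ds$ maps $\mathcal C$ isometrically into $\mathbb R$, for the distance of $L^1(e^{-|s|}ds)^2$. Replace $\mathcal C$ by its closure, which satisfies the same assumptions and has a closed image. Fill the bounded gaps of this image by linear interpolation, and the unbounded ones by adding constants to an extreme pair. This gives a larger family $(G_\tau,H_\tau)_{\tau\in\mathbb R}$ of the same kind, nondecreasing in $\tau$, such that

$$\int(G_{\tau+h}-G_\tau)e^{-|s|}ds\le h,\qquad h>0, \tag{9}$$

and likewise for $H$. By (8) and (9), the functions $G,G',H,H'$ are jointly continuous in $(s,\tau)$.

*Covering.* Fix $I=[-R,R]$ and put $I'=[-R-1,R]$. It suffices to show that the compact set obtained with $s,t,\tau\in I$ has measure $\mu=0$. Below, $c$ denotes constants depending only on $R$. For $0<h<1$, let

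$$\omega_h(\tau)=\int_I\operatorname*{osc}_{\tau\le\sigma\le\tau+h}G'_\sigma(s)\,ds,$$

and define $\tilde\omega_h$ from $H$ in the same way. Both are at most $c\sqrt h$, by (8), (9) and the Cauchy–Schwarz inequality.

The parameters in $[\tau,\tau+h]$ contribute a set of measure at most $\omega_h(\tau)\tilde\omega_h(\tau)$. Cover $I$ by consecutive intervals of length $h$ and average over the origin of the grid. This yields

$$\mu\le\frac1h\int_{I'}\omega_h\tilde\omega_h\,d\tau\le\frac c{\sqrt h}\int_{I'}\omega_h\,d\tau. \tag{10}$$

Fix an integer $m$. Put $k=h/m$ and $D_a=G_{\tau+(a+1)k}-G_{\tau+ak}$ for $0\le a<m$. By (8),

$$\operatorname*{osc}_{\tau\le\sigma\le\tau+h}G'_\sigma(s)\le\sum_a|D_a'(s)|+4\max_a\sqrt{D_a(s)}. \tag{11}$$

*First term of (11).* For $0<b<1$, Taylor's formula gives

$$|D_a'(s)|\le\frac{D_a(s)+D_a(s+b)}b+\int_s^{s+b}|D_a''|.$$

The integral of $|D_a'|$ over $I\times I'$ is thus at most $ck/b+b\varepsilon_k$, where

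$$\varepsilon_k=\iint_{[-R-1,R+1]^2}|G''_{\tau+k}(s)-G''_\tau(s)|\,ds\,d\tau.$$

Since $G''$ is bounded and measurable, continuity of translations in $L^1$ gives $\varepsilon_k\to0$. Take $b=M\sqrt k$ with $M$ arbitrarily large. It follows that, for fixed $m$, the first term of (11) has integral $o(\sqrt h)$.

*Second term of (11).* For each $s$, the map $\tau\mapsto G_\tau(s)$ is monotone, hence differentiable almost everywhere. Therefore $\max_aD_a/h\to\partial_\tau G/m$ for almost every $(s,\tau)$, as $h\to0$.

Moreover $\max_aD_a/h\le(G_{\tau+h}-G_\tau)/h$, whose integral over $I\times I'$ is at most $c$. The square roots are thus bounded in $L^2$, and so uniformly integrable. Fatou's lemma also gives $\iint\partial_\tau G\le c$. Consequently

$$\frac1{\sqrt h}\iint_{I\times I'}\max_a\sqrt{D_a}\ \longrightarrow\ \frac1{\sqrt m}\iint_{I\times I'}\sqrt{\partial_\tau G}\ \le\ \frac c{\sqrt m}.$$

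By (10), $\mu\le c/\sqrt m$ for every $m$. Hence $\mu=0$. ∎

**Proof of Theorem 1** We treat $\mathcal S_{12}$. Let $N$ bound the number of pieces of the first two links. Put $f_{n,i}(y,v)=C_{i|0}(e^{-ny}|v)^{1/n}$. By (1) and the homogeneity of $\ell$,

$$\pi_n(x,v)=e^{n\ell(x)}\prod_{i=1}^df_{n,i}(x_i,v)^n$$

is a probability density in $v$, for every $x$ and $n$.

*Step 1: limits of the links.* Let $(y_k)_{k\geq1}$ enumerate the positive rationals. Writing TV for total variation, define

$$\tau_n(v)=\sum_{i=1}^2\sum_k2^{-k}\,\mathrm{TV}\big(f_{n,i}(y_k,\cdot);(0,v]\big).$$

This function is nondecreasing, with values in $[0,4N]$. For $i=1,2$ we can write $f_{n,i}(y_k,v)=g_{n,i}(y_k,\tau_n(v))$, where $g_{n,i}(y_k,\cdot)$ is $2^k$-Lipschitz on the range of $\tau_n$. Extend it to the closure of that range by continuity, linearly across the gaps, and by constants at both ends.

The extension is nonincreasing in $y_k$. As a function of $\tau\in\mathbb R$, it has at most $2N-1$ monotone pieces. It therefore satisfies:

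(P) among any $2N$ disjoint open intervals, there is one on which the function is monotone.

Property (P) passes to pointwise limits of sequences. By the Arzelà–Ascoli theorem and a diagonal argument, pass to a subsequence along which every $g_{n,i}(y_k,\cdot)$ converges uniformly to a function $g_i(y_k,\cdot)$. Put

$$h_i(y,\tau)=\sup_{y_k<y}\{-\log g_i(y_k,\tau)\}\in[0,\infty].$$

This function is Borel, is nondecreasing and left-continuous in $y$, and satisfies (P) in $\tau$. Let $T_i(y)$ be the set of $\tau$ having no neighborhood on which $h_i(y,\cdot)$ is monotone. By (P), this set is finite.

*Step 2: a common contact parameter.* Let $\Gamma_i$ be the set of $(y,p,\tau)$ such that $h_i(y,\tau)<\infty$ and

$$h_i(y',\tau)\ge h_i(y,\tau)+p(y'-y)\quad\text{for all }y'>0.$$

It is Borel, since rational $y'$ suffice. We claim that for each $x\in(0,\infty)^d$ and $p\in\partial\ell(x)$, there is a $\tau$ such that

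$$(x_1,p_1,\tau)\in\Gamma_1\quad\text{and}\quad(x_2,p_2,\tau)\in\Gamma_2. \tag{12}$$

Let $x^{i,k}$ be $x$ with its $i$-th coordinate replaced by $y_k$. There is a point $v_n$ at which

$$\pi_n(x,v_n)\ge\frac13+\frac13\sum_{i=1}^2\sum_k2^{-k}\pi_n(x^{i,k},v_n),$$

because both sides are probability densities in $v$. All factors of $\pi_n(x,v_n)$ are then positive, and for $i=1,2$,

$$f_{n,i}(x_i,v_n)\ge3^{-1/n}e^{-\ell(x)},\qquad
\frac{f_{n,i}(y_k,v_n)}{f_{n,i}(x_i,v_n)}\le(3\cdot2^k)^{1/n}e^{\ell(x)-\ell(x^{i,k})}.$$

Along a further subsequence, $\tau_n(v_n)\to\tau$ and $-\log f_{n,i}(x_i,v_n)\to a_i<\infty$. Hence

$$-\log g_i(y_k,\tau)\ge a_i+\ell(x^{i,k})-\ell(x)\ge a_i+p_i(y_k-x_i).$$

Monotonicity in $y$ also gives $-\log g_i(y_k,\tau)\le a_i$ when $y_k<x_i$. Thus $h_i(x_i,\tau)=a_i$, and (12) follows.

*Step 3: turning points.* Consider the set of $(x_1,p_1,x_2,p_2)$ for which (12) holds with some $\tau\in T_1(x_1)$. This set is analytic. Indeed, $\tau\in T_1(y)$ means that, for every $m$, there are two pairs of points within $1/m$ of $\tau$ that show a strict increase and a strict decrease of $h_1(y,\cdot)$. Analytic sets are stable under projections and countable intersections, and they are Lebesgue measurable [9].

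For fixed $\tau$, any two points of the section of $\Gamma_2$ satisfy $(p-p')(y-y')\ge0$. This section lies on a monotone curve and has zero area. Since $T_1(x_1)$ is finite, Fubini's theorem shows that the set under consideration is null. The case $\tau\in T_2(x_2)$ is symmetric.

*Step 4: the remaining points.* Suppose that (12) holds with $\tau\notin T_1(x_1)\cup T_2(x_2)$. There are then an open interval $J\ni\tau$ with rational endpoints and signs $\sigma_1,\sigma_2$ such that

$$x_i\in A_i:=\{y:\ \sigma_ih_i(y,\cdot)\text{ is nondecreasing on }J\},\qquad i=1,2.$$

There are countably many choices of $(J,\sigma_1,\sigma_2)$, so we may fix one.

For $\tau\in J$, let $\varphi_{i,\tau}$ be the supremum of the affine functions that lie below $h_i(\cdot,\tau)$ on $A_i$. It is nonnegative, convex and lower semicontinuous on $\mathbb R$, and $\sigma_i\varphi_{i,\tau}$ is nondecreasing in $\tau$. Keep those $\tau$ for which both functions are proper, and let $G_{i,\tau}$ be their envelopes. The pairs $(\sigma_1G_{1,\tau},\sigma_2G_{2,\tau})$ satisfy the assumptions of Lemma 1.

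If (12) holds with $\tau\in J$ and $x_i\in A_i$, then $\varphi_{i,\tau}(x_i)=h_i(x_i,\tau)<\infty$ and $p_i\in\partial\varphi_{i,\tau}(x_i)$. So $G_{i,\tau}'(x_i+p_i)=p_i$. By Lemma 1, the points $(x_1+p_1,\sigma_1p_1,x_2+p_2,\sigma_2p_2)$ lie in a null set. This linear change of variables is invertible, which proves that $\mathcal S_{12}$ is null.

Finally, suppose that $\ell$ is $C^2$ on an open set, and hold $x_5,\dots,x_d$ fixed. The map $(x_1,\dots,x_4)\mapsto(x_1,x_2,\partial_1\ell,\partial_2\ell)$ has a null image. By the inverse function theorem, its Jacobian $\partial_{13}\ell\,\partial_{24}\ell-\partial_{14}\ell\,\partial_{23}\ell$ vanishes. ∎

**Proof of Theorem 2** By (4), the positive $C^1$ function $a_i=(-\partial_{ij}\ell\,\partial_{ik}\ell/\partial_{jk}\ell)^{1/2}$ does not depend on the distinct indices $j,k\neq i$. Moreover $\partial_{ij}\ell=-a_ia_j$ for $i\ne j$. Put

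$$p_i=\partial_i\ell,\qquad A=\sum_ja_jx_j,\qquad\theta=A^{-1}\sum_ja_j\,dx_j,\qquad\alpha_i=\frac{dx_i}{x_i}-\theta.$$

Euler's relation $\sum_jx_j\partial_{ij}\ell=0$ gives $(\partial_{ii}\ell+a_i^2)x_i=a_iA$. Hence

$$dp_i=a_iA\,\alpha_i. \tag{13}$$

Take the exterior derivative of (13) and multiply by $\alpha_i$. This gives $\alpha_i\wedge d\theta=0$ for all $i$. The $\alpha_i$ span a space of dimension at least $d-1\ge3$. A 2-form whose products with three independent 1-forms vanish is zero, so $d\theta=0$.

Thus $\theta=d\log V$ for a positive function $V$ on the orthant. From the form of $\theta$, the function $V$ is homogeneous of degree one and strictly increasing in each coordinate. With $s_i=x_i/V$, equation (13) reads $dp_i=a_iA\,d\log s_i$.

The function $s_i$ has no critical point, and its level sets are connected. To see the latter, use homogeneity to fix $x_i=1$. Along each ray in the other coordinates, $V$ is strictly increasing. By monotonicity, its limits at the two ends do not depend on the ray. A nonempty level set is therefore a continuous graph over the open simplex of directions.

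It follows that $p_i=g_i(s_i)$, where $g_i$ is continuous and increasing on the range of $s_i$, an open interval. Let $M_i$ be a primitive of $g_i$ on that interval, and $+\infty$ outside it. Since $d(\ell/V)=\sum_ip_i\,ds_i$, the additive constants can be chosen so that $\ell=V\sum_iM_i(s_i)$.

The function $w\mapsto w\sum_iM_i(x_i/w)$ is convex. Its derivative at $w=V$ is $\ell/V-\sum_ip_ix_i/V=0$. This proves (5). ∎

**Proof of Theorem 3** Rescaling the coordinates does not affect whether $\mathcal S_{12}$ is null. We may therefore apply Theorem 1 to $\sum_A\gamma_A\max_{i\in A}x_i$.

Suppose that $A,B$ are common shocks with $|A\setminus B|\ge2$. Relabel so that $1,3\in A\setminus B$ and $2,4\in B$. Consider the points with $x_1=x_3>x_2=x_4$ and all other coordinates smaller. At each of them, the subdifferential contains a translate of $\gamma_A[e_1,e_3]+\gamma_B[e_2,e_4]$, where brackets denote segments. Its projection on $(p_1,p_2)$ has area at least $\gamma_A\gamma_B$. As $(x_1,x_2)$ ranges over an open set, $\mathcal S_{12}$ is not null. So the copula is not PM one-factor.

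Conversely, assume the condition of the theorem. If there is no common shock, the variables are independent. Otherwise, let $T$ be the time of the first common shock and $A$ its label. Given $(A,T)$, the individual shocks $E_{\{i\}}$ and the residual times $E_B-T$ of the other common shocks are independent, with their original exponential laws. We have

$$Y_i=\min(E_{\{i\}},T)\quad(i\in A),\qquad Y_i=\min\Big(E_{\{i\}},\,T+\min_{B\ni i}(E_B-T)\Big)\quad(i\notin A),$$

where $B$ ranges over common shocks.

Each $B$ contains at most one index outside $A$. The $Y_i$ are thus independent given $(A,T)$. For fixed $A$, they are stochastically increasing in $T$. Encode $(A,T)$ as a uniform variable by assigning an interval to each label and transforming $T$ monotonically within it. The resulting links are PM. ∎

**Proof of Corollary 1** For $|A|\geq2$, the rate $\gamma_A$ equals $\prod_{i\in A}\lambda_i\prod_{i\notin A}(1-\lambda_i)$. The common shocks are therefore the sets of size at least two lying between $\{i:\lambda_i=1\}$ and $\{i:\lambda_i>0\}$.

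If two of them satisfy $|A\setminus B|\ge2$, then at least four parameters are positive and at least two lie in $(0,1)$. Conversely, in that situation take $A=\{i:\lambda_i>0\}$, and obtain $B$ by deleting two indices with $\lambda_i\in(0,1)$. Theorem 3 concludes. ∎

**Proof of Proposition 1** By taking a margin, assume that $d=4$. Equip $\mathbb R^4/\mathbb R(1,1,1,1)$ with the Euclidean structure for which the image of $\xi$ is standard normal. Let $f_k$ be the image of $-e_k$. Since $\sum_kf_k=0$, we can relabel so that $\langle f_1,f_2\rangle<0$.

By exponential tilting, $\partial_i\ell(x)$ is the probability that the $i$-th coordinate of $\log x+m_i+\xi$ is the largest, for a fixed vector $m_i$. In particular $\ell$ is smooth. For $\{i,j,k,l\}=\{1,2,3,4\}$, the quantity $-x_j\partial_{ij}\ell$ is a positive constant times the integral of the density of this vector over the face $\{z_i=z_j\ge z_k,z_l\}$. That face is the cone generated by $f_k$ and $f_l$.

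Put $\log x=ny$ and $t_k=\langle y,f_k\rangle$. By Laplace's method, $-2n^{-2}\log(-\partial_{ij}\ell)$ converges to the squared distance from $y$ to this cone. That squared distance is $|y|^2-q_{kl}$, where

$$q_{kl}=\max_{a,b\ge0}\{2at_k+2bt_l-|af_k+bf_l|^2\}.$$

If (4) held, we would have $q_{12}+q_{34}=q_{13}+q_{24}$ for every $t$ with $\sum_kt_k=0$.

Compare $t=(1,0,0,-1)$ with $t=(1,-1,0,0)$. In both cases $q_{34}=q_{24}=0$, and $q_{13}$ takes the same value. In the first case, every maximizer for $q_{12}$ has $b>0$, because $\langle f_1,f_2\rangle<0$. Hence $q_{12}$ is strictly smaller in the second case, a contradiction. ∎

The following lemma is a version of a classical characterization of extreme-value distributions [21]. We prove it in the form needed here, which allows atoms. Let $\Phi_r(y)=\exp(-y^{-r})$ for $r<\infty$, and $\Phi_\infty(y)=\mathbf 1\{y\ge1\}$.

**Lemma 2.** *Let $F,\tilde F$ be distribution functions on $[0,\infty)$, neither concentrated at zero. Suppose that, for almost every $c>0$, the measures*

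$$\alpha_c(dy)=\tilde F(cy)\,dF(y),\qquad\beta_c(dy)=F(y)\,d\tilde F(cy)$$

*on $(0,\infty)$ are linearly dependent. Then $F=\Phi_r(\cdot/\sigma)$ and $\tilde F=\Phi_r(\cdot/\tilde\sigma)$ for some $r\in(0,\infty]$ and $\sigma,\tilde\sigma>0$.*

**Proof of Lemma 2** Suppose that the two laws are not both point masses. Let $a\le b$ and $\tilde a\le\tilde b$ be the endpoints of their supports. Discard the countably many $c$ for which $F$ and $\tilde F(c\,\cdot)$ have a common jump in $(0,\infty)$.

For $c$ in the nonempty interval $(\tilde a/b,\tilde b/a)$, both measures are nonzero. Their supports have upper endpoints $b$ and $\tilde b/c$. Proportionality for almost all such $c$ forces $b=\tilde b=\infty$, and the interval is then $(0,\infty)$. Thus $\alpha_c=\theta_c\beta_c$ with $0<\theta_c<\infty$, for almost every $c$. These measures have no atoms, since an atom would be a common jump.

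For $y>\max(a,\tilde a/c)$, the functions $F(y)$ and $\tilde F(cy)$ are positive, hence continuous. Put $R=-\log F$ and $\tilde R=-\log\tilde F$. Dividing the identity by $F(y)\tilde F(cy)$ and integrating gives $R(y)=\theta_c\tilde R(cy)$ on this range.

For $y>a$ and $\rho>1$, it follows that $R(\rho y)/R(y)=\tilde R(\rho z)/\tilde R(z)$ for almost all large $z$. This ratio therefore does not depend on $y$. It is multiplicative and monotone in $\rho$. Hence $R(y)=(y/\sigma)^{-r}$ on $(a,\infty)$, with $r>0$.

If $a>0$, then $F$ has an atom at $a$, and so does $\alpha_c$ for large $c$. This is impossible, so $a=0$. By symmetry $\tilde F$ is also a Fréchet law, and $R=\theta_c\tilde R(c\,\cdot)$ shows that its index is $r$. ∎

**Proof of Theorem 4** Sufficiency is Example 1. For necessity, choose four distinct indices, labeled so that $1,3$ lie in one group and $2,4$ lie in one group, possibly the same. Apply Theorem 1 to this margin. After removing the linear term and rescaling, the set $\mathcal S_{12}$ associated with

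$$\ell^0(x)=E\max_{i\le4}|x_i|W_i$$

is null.

Let $F_i(\cdot|\xi)$ be the conditional distribution function of $W_i$. Let $\nu$ be the product of the law of $\xi$ and Lebesgue measure $dw$ on $(0,\infty)$. Put $S_i(x)=F_i(w/x|\xi)$, so that $S_3=S_1$ and $S_4=S_2$. On the positive orthant,

$$\ell^0(x)=\int\Big(1-\prod_{i\leq4}S_i(x_i)\Big)d\nu.$$

*Step 1: the integrated tetrad is a square.* Let $\eta,\eta_1,\dots,\eta_4$ be independent, with a common smooth density supported in $(1-\varepsilon,1+\varepsilon)$, where $\varepsilon<1/2$. Put

$$\ell^\varepsilon(x)=E\ell^0(\eta_1x_1,\dots,\eta_4x_4),\qquad S_i^\varepsilon(x)=E_\eta S_i(\eta x).$$

The function $\ell^\varepsilon$ is convex, and it is smooth on the positive orthant. It has the same integral representation, with $S_i^\varepsilon$ in place of $S_i$. Locally in $x$, $|(S_i^\varepsilon)'(x)|$ is bounded by a constant times $1-S_i(2x)$, which is $\nu$-integrable. We may therefore differentiate under the integral.

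Use tildes for a second copy $(\tilde\xi,\tilde w)$ of the integration variable. Put $a_i^\varepsilon=-\tilde S_i^\varepsilon(S_i^\varepsilon)'$ and $b_i^\varepsilon=-S_i^\varepsilon(\tilde S_i^\varepsilon)'$. The tetrad difference $\Delta^\varepsilon=\partial_{13}\ell^\varepsilon\partial_{24}\ell^\varepsilon-\partial_{14}\ell^\varepsilon\partial_{23}\ell^\varepsilon$ equals

$$\iint a_1^\varepsilon(x_1)b_2^\varepsilon(x_2)\big[a_1^\varepsilon(x_3)b_2^\varepsilon(x_4)-b_1^\varepsilon(x_3)a_2^\varepsilon(x_4)\big]\,d\nu\,d\nu.$$

Let $\phi,\psi$ be continuous with compact support in $(0,\infty)$, and put $\zeta(x)=\phi(x_1)\psi(x_2)\phi(x_3)\psi(x_4)$. Exchanging the two copies exchanges $a_i^\varepsilon$ and $b_i^\varepsilon$. Symmetrizing thus gives

$$\int\zeta\Delta^\varepsilon dx=\frac12\iint\big[\langle a_1^\varepsilon,\phi\rangle\langle b_2^\varepsilon,\psi\rangle-\langle b_1^\varepsilon,\phi\rangle\langle a_2^\varepsilon,\psi\rangle\big]^2d\nu\,d\nu. \tag{14}$$

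*Step 2: the left side of (14) tends to zero.* For $\varepsilon\ge0$, let $x^\varepsilon(z)$ be the minimizer defining the envelope of $\ell^\varepsilon$. Put $p^\varepsilon(z)=z-x^\varepsilon(z)$ and $\Psi^\varepsilon=(x_1^\varepsilon,x_2^\varepsilon,p_1^\varepsilon,p_2^\varepsilon)$. These maps are uniformly Lipschitz. They converge locally uniformly as $\varepsilon\to0$, because $\ell^\varepsilon$ does. The $p^\varepsilon$ are uniformly bounded, so the functions $\zeta\circ x^\varepsilon$ vanish outside a fixed bounded set.

The substitution $z=x+\nabla\ell^\varepsilon(x)$ gives

$$\int\zeta\Delta^\varepsilon dx=\int\zeta(x^\varepsilon(z))\det D\Psi^\varepsilon(z)\,dz.$$

Jacobian determinants of uniformly Lipschitz, locally uniformly convergent maps converge weakly on bounded sets [1, Section 8.2.4]. The last integral therefore tends to $\int\zeta(x^0)\det D\Psi^0\,dz$.

On the open set where $x^0(z)\in(0,\infty)^4$, the map $\Psi^0$ has a null image, since $\mathcal S_{12}$ is null. By the area formula, $\det D\Psi^0=0$ almost everywhere on that set. So the limit is zero.

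*Step 3: identification.* For $\nu\otimes\nu$-almost every pair, $S_i$ and $\tilde S_i$ have no common jump, since only countably many ratios $\tilde w/w$ produce one. Given $(\xi,w)$, let $X$ have the law of $w/W_i$, and set $\phi(\infty)=0$. With $\eta'$ an independent copy of $\eta$,

$$\langle a_i^\varepsilon,\phi\rangle=E\big[\phi(X/\eta)\tilde S_i(X\eta'/\eta)\big]\longrightarrow E\big[\phi(X)\tilde S_i(X)\big].$$

Thus $a_i^\varepsilon$ converges vaguely to $a_i=-\tilde S_i\,dS_i$. Likewise $b_i^\varepsilon$ converges vaguely to $b_i=-S_i\,d\tilde S_i$. Apply Fatou's lemma to (14), for a countable dense family of test functions. We obtain

$$a_1\otimes b_2=b_1\otimes a_2\qquad\nu\otimes\nu\text{-almost everywhere}. \tag{15}$$

Under the substitution $y=w/x$ and $c=\tilde w/w$, the measures $a_i,b_i$ become the measures $\alpha_c,\beta_c$ of Lemma 2 for $F_i(\cdot|\xi)$ and $F_i(\cdot|\tilde\xi)$. They are not both zero, because these laws are not concentrated at zero. Integrating out either variable in (15) shows that $a_i$ and $b_i$ are linearly dependent, for $i=1,2$.

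By Lemma 2, for almost every $(\xi,\tilde\xi)$ we have $F_i(\cdot|\xi)=\Phi_{r_i}(\cdot/\sigma_i(\xi))$ and $F_i(\cdot|\tilde\xi)=\Phi_{r_i}(\cdot/\sigma_i(\tilde\xi))$. As the index is the same for two independent copies, it is not random. The ratio of the masses of $a_i$ and $b_i$ is

$$\big(c\,\sigma_i(\xi)/\sigma_i(\tilde\xi)\big)^{r_i},$$

read as $0$ or $\infty$ when $r_i=\infty$. By (15), this ratio is the same for $i=1,2$, for almost every $c$. Hence $r_1=r_2=:r$, and $\sigma_1/\sigma_2$ is constant. Since $EW_1=EW_2=1$, we get $r>1$ and $\sigma_1=\sigma_2$.

This applies to any two groups, or to the only group if there is just one. So $(W_i)_i$ has the law of $(\sigma(\xi)X_i)_i$, where the $X_i$ have law $\Phi_r$ and are independent of each other and of $\xi$. Since $\max_ix_iX_i$ has the law of $\|x\|_rX_1$, we find $E\max_ix_iW_i=\|x\|_r$. This is (3). ∎

**Proof of Theorem 5** *Step 1: identification of the factor.* Every sequence of SI links has a subsequence that converges, in $L^1(dv)$ for each $u$, to an SI link. For rational $u$ this is Helly's theorem. It extends to all $u$ because $\int|C_{i|0}(u|v)-C_{i|0}(u'|v)|\,dv=|u-u'|$. The integrals (1) pass to such limits. A diagonal argument therefore gives a single factor $U_0$, with SI links, for the whole sequence.

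Now take a convergent subsequence of links within the infinite set of indices in the statement. Adjoin infinitely many new conditionally independent variables, all having the limiting link. The finite margins of the enlarged family are limits of extreme-value copulas, so they are extreme-value copulas.

The new variables are exchangeable and not independent. By [14, Theorem 2.2] and Theorem 4, they satisfy (3) with a common $\lambda\in(0,1]$ and some $r\in(1,\infty]$.

Let $S(x,v)$ be the limiting link evaluated at $u=e^{-x}$. The bounded process $x\mapsto S(x,U_0)$ has the same mixed moments as the process (2), hence the same finite-dimensional laws. Therefore

$$S(x,U_0)=e^{-(1-\lambda)x}K_r(\lambda x,Z)\quad\text{almost surely},$$

where $Z$ is a function of $U_0$ with the law given in Example 1. Since the link is SI, this function is monotone. Since $Z$ has no atoms, it is injective outside a null set. We can thus use $Z$ as the factor.

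Write $S_i(x,z)=P(U_i\le e^{-x}|Z=z)$. For a finite set $A$ of original indices, put

$$L_A(x,z)=-\log E\Big[K_r(z,Z)\prod_{i\in A}S_i(x_i,Z)\Big].$$

Max-stability of these variables together with one new variable shows that $L_A$ is homogeneous of degree one. It is therefore a stable tail dependence function.

We show that among any two indices, say $1$ and $2$, at least one has a link of the form (2). Then all links but at most one, say that of $i_0$, have this form. Multiplying them gives (7), with $\ell_*=L_{\{i_0\}}$.

*Step 2: the case $r<\infty$.* For $A\subset\{1,2\}$, put $\psi_A(s)=L_A(\mathbf 1,s^{1/r})$. Let $f_A$ be the density of $Z$ multiplied by $\prod_{i\in A}S_i(1,\cdot)$. It is bounded, and its Laplace transform is $e^{-\psi_A}$.

By homogeneity, the law of $n^rZ$ weighted by $\prod_{i\in A}S_i(n,Z)$ has Laplace transform $e^{-n\psi_A}$. Its density is thus the convolution power $f_A^{*n}$. The weights are multiplicative in $A$, so

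$$f_{12}^{*n}\,f_\emptyset^{*n}=f_1^{*n}\,f_2^{*n}. \tag{16}$$

For $n\ge2$ these functions are continuous, and (16) holds everywhere.

Each $\psi_A$ is analytic and increasing on $(0,\infty)$, with $\psi_A''<0$ and $\psi_A(s)\le2+s^{1/r}$. So the four derivatives $\psi_A'$ decrease to zero, and their ranges share an interval $(0,m_0)$. For $m$ in this interval, define $s$ by $\psi_A'(s)=m$ and put $I_A(m)=\psi_A(s)-sm$. Then $I_A'(m)=-s$.

The probability density $e^{\psi_A(s)-sz}f_A(z)$ is bounded, with mean $m$ and variance $1/I_A''(m)$. For a bounded density with finite variance, the densities of the standardized sums converge uniformly to the normal density [2, Section XV.5]. Hence

$$f_A^{*n}(nm)\sim\sqrt{\frac{I_A''(m)}{2\pi n}}\;e^{-nI_A(m)}.$$

Inserting this into (16) gives two identities:

$$I_{12}+I_\emptyset=I_1+I_2,\qquad I_{12}''I_\emptyset''=I_1''I_2''.$$

Differentiate the first twice and eliminate $I_{12}''$. We obtain

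$$(I_1''-I_\emptyset'')(I_2''-I_\emptyset'')=0.$$

By analyticity, one factor vanishes identically, say the first. Then $I_1'-I_\emptyset'$ is a constant $b$, so that $\psi_1(s)=a+(s+b)^{1/r}$ for large $s$ and some constant $a$.

Uniqueness of Laplace transforms gives $S_1(1,z)=e^{-a-bz}$ for almost every $z>0$. Since $S_1\le1$, we have $a,b\ge0$. The uniform margin gives $a+b^{1/r}=1$. With $\lambda_1=b^{1/r}$, homogeneity yields $L_{\{1\}}(x,z)=(1-\lambda_1)x+\|(\lambda_1x,z)\|_r$. Inverting the Laplace transform once more gives (2).

*Step 3: the case $r=\infty$.* Let $q_i$ be the right derivative of $L_{\{i\}}(1,\cdot)$. It is nondecreasing and right-continuous, takes values in $[0,1]$, and tends to one.

Suppose that both $q_1$ and $q_2$ take some value in $(0,1)$. We can then choose $x_1,x_2>0$ so that $q_1(z/x_1)$ and $q_2(z/x_2)$ lie in $(0,1)$ on a common open interval $J$. Put $\psi_A(z)=L_A(x,z)$. Homogeneity gives

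$$\int_{nz}^\infty e^{-w}\prod_{i\in A}S_i(nx_i,w)\,dw=e^{-n\psi_A(z)}.$$

Differentiating, we get for almost every $z$

$$\prod_{i\in A}S_i(nx_i,nz)=\psi_A'(z)\,e^{-n(\psi_A(z)-z)}.$$

The left side is multiplicative in $A$. Using $n=1$ and $n=2$, we find, almost everywhere on $J$,

$$\psi_{12}'=\psi_1'\psi_2',\qquad\psi_{12}=\psi_1+\psi_2-z.$$

The second identity extends to all of $J$ by continuity. Differentiating it and comparing with the first gives $(1-\psi_1')(1-\psi_2')=0$ almost everywhere on $J$. This contradicts the choice of $J$.

So one of the $q_i$, say $q_1$, equals $\mathbf 1\{z\ge\lambda_1\}$ for some $\lambda_1\geq0$. Then $L_{\{1\}}(x,z)=(1-\lambda_1)x+\max(\lambda_1x,z)$, and $\lambda_1\le1$ because $L_{\{1\}}(x,z)\ge z$. Differentiating $e^{-L_{\{1\}}}$ in $z$ gives (2). ∎
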